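# WHAT A FINELY DISCRETIZED PROXY TEST MEASURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A causal relation between continuous variables can be tested with a single proxy of the unobserved variable. One bins the data, regresses the outcome probabilities on the proxy probabilities, and compares the residual with a $\chi^2_r$ law, where $r$ is the difference between the bin numbers. The bins must shrink as the sample grows, so the regression involves a large, nearly square random matrix. We ask what the statistic measures in this joint limit. For positive Lipschitz densities and a polynomial range of bin numbers, we prove that it converges to $R\chi^2_r$, *whether or not the causal edge exists*. The constant $R$ is the normalized least residual variance of a bridge function. Under the null hypothesis and completeness, the test therefore holds its level exactly when the noise of the proxy does not exceed its signal. Standard studentization is no remedy, since it sends the statistic to zero under both hypotheses. The proofs rest on an isotropy theorem for the kernel of a nearly square random matrix with unequal variances.

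## 1 INTRODUCTION

An unobserved confounder or mediator $U$ can make $X$ and $Y$ dependent in the absence of a direct edge. For discrete variables, Miao et al. (2018) test $\mathbb H_0:X\perp\!\!\!\perp Y\mid U$ through a linear relation between $pr(y|x)$ and the conditional law of a proxy $W$. The paper *Causal Discovery with Unobserved Variables: A Proxy Variable Approach* (Anonymous) and Liu et al. (2024) extend the test to continuous variables. They cut $X$ into $I$ bins and $W$ into $K=I-r$ bins, and state a $\chi^2_r$ null limit as the sample size and the bin numbers diverge.

That analysis concerns the error of discretization. Refinement also has a second effect. Neighboring proxy bins have almost the same probabilities, so the estimated design matrix consists mostly of sampling noise in most directions. This suggests the question of *which feature of the distribution the test responds to when the bins are refined together with the sample*.

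**Example 1.1.** Let $U$ be uniform on a circle, and let $X,W$ be copies of $U$ with Gaussian noise. Run the test at level $0.05$ with $r=2$. Sec. 5 computes the limiting rejection probability in three such models:

- With no edge and an accurate proxy, it is $0.02$.
- With a strong edge and the same proxy, it is $0.27$.
- With no edge and a noisier proxy, it is $0.31$.

All three models are smooth, and their proxies are complete.

A single number accounts for these values. The sampling noise acts as a ridge penalty, which selects the solution of the integral equation $\mathbb E[b(W)|x]=pr(y|x)$ with the least residual variance. The test observes that variance through a uniformly random subspace of dimension $r$. The chi-square shape is produced by this subspace and is unrelated to $\mathbb H_0$.

We make three contributions:

1. We derive the limit law under both hypotheses, with no rank or completeness condition (Thm. 4.5).
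2. We characterize validity by a comparison of proxy noise and signal (Cor. 4.6), and show that studentization removes all power (Thm. 4.8).
3. We prove the random matrix theorem behind these results (Thm. 4.4), and give a consistent estimator of the quantity being measured (Cor. 4.9).

## 2 RELATED WORKS

**Proxy tests of the causal null.** The closest results are Thm. 4.6 of Anonymous and Thms. 4.15 and 4.18 of Liu et al. (2024). They state a $\chi^2_r$ null limit and, in the last case, consistency when the integral equation has no solution. They do not specify the relative growth of bins and sample. Wu et al. (2025) test solvability of the equation with kernels, and show that it can be solvable under the alternative. **Our result** corrects the null limit in the joint regime of Sec. 4. It also gives the power against solvable alternatives, which those power theorems exclude.

**Overidentification tests.** The statistic is a version of that of Sargan (1958), with the bins of $X$ as instruments. It is well known that many noisy instruments pull two-stage least squares toward ordinary least squares (Bekker, 1994), and our ridge penalty is an instance of this. Anatolyev & Gospodinov (2011) treat tests with many instruments and a fixed number of endogenous regressors. Gospodinov et al. (2017) show, in fixed dimension, that rank deficiency can destroy power. **Here** both dimensions diverge while their difference stays fixed.

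**Random matrices.** Nguyen & Vu (2018) prove Gaussian behavior of the normal vector to a hyperplane spanned by vectors with i.i.d. entries. Like them and Tao & Vu (2010), we finish by projecting a few columns onto a small subspace and applying a central limit theorem. Alt et al. (2017) prove local laws for centered matrices with a variance profile. Making a profile doubly stochastic by Sinkhorn scaling is a known device (Cook et al., 2018; Landa et al., 2022). **We need** the law of the kernel itself, for a count matrix with a large mean and a correlated response. We obtain it by revealing contrasts of columns in random order.

## 3 PRELIMINARY

**Problem setup.** We observe $n$ independent copies of $(X,W,\tilde Y)$, where $(X,W)\in[0,1]^2$ and the binned outcome $\tilde Y$ has a fixed number $L\ge2$ of levels. Fix a level $y$ and put $Z=1\{\tilde Y=y\}$. The bins $A_1,\dots,A_I$ of $X$ and $C_1,\dots,C_K$ of $W$ have equal widths. After a monotone change of variables, this includes population quantile bins.

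**Notations.** Let $p_l(x,w)$ be the joint density of $(X,W)$ and the event $\{\tilde Y=l\}$, and let $p=\sum_lp_l$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and trace norms. Constants $C$ do not depend on $n$ and may change from line to line.

**The discretized test.** Let $n_i$ be the number of observations in $A_i$. Let $\hat q_i$ and $\hat Q_{ki}$ be the frequencies of $\{Z=1\}$ and $\{W\in C_k\}$ among them. The statistic is the weighted residual sum of squares

$$T_y=\min_{\beta\in\mathbb R^K}\sum_{i=1}^I\frac{n_i\big(\hat q_i-\sum_k\beta_k\hat Q_{ki}\big)^2}{\hat q_i(1-\hat q_i)}.\tag{1}$$

The test rejects when $T_y>c_\alpha$, the upper $\alpha$-quantile of $\chi^2_r$.

**Why the joint limit differs.** The derivation of the $\chi_r^2$ limit in Anonymous replaces $\hat Q$ by its limit $Q$. This drops the term $\sqrt n(\hat Q-Q)^\top\beta$, which has the same order as $\sqrt n(\hat q-q)$. Adding the term back is not enough when the bins shrink, because most singular values of $Q$ then lie below the noise level of $\hat Q$.

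## 4 METHODOLOGY

We first identify the population quantity behind the statistic (Sec. 4.1). We then describe the effect of the fine bins (Sec. 4.2) and derive the behavior of the test (Sec. 4.3). Two assumptions are in force throughout. Neither refers to $U$.

**Assumption 4.1** (Smoothness). Each $p_l$ is positive and Lipschitz on $[0,1]^2$. For some integer $s\ge1$, the derivative $\partial_w^{s-1}p(x,w)$ exists and is Lipschitz in $w$, uniformly in $x$.

**Assumption 4.2** (Bin numbers). The difference $r=I-K\ge1$ is fixed, $I\to\infty$, and $I^{2+\delta}\le n\le I^{s+2-\delta}$ for some $\delta\in(0,1)$.

For Lipschitz densities we may take $I\asymp n^\gamma$ with $1/3<\gamma<1/2$. For infinitely smooth densities, every $0<\gamma<1/2$ is allowed.

### 4.1 IDENTIFYING THE QUANTITY BEING MEASURED

Since $p$ is positive and continuous, there are positive continuous functions $\theta,\psi$ such that

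$$\rho(x,w)=\theta(x)p(x,w)\psi(w)$$

integrates to one in each variable separately. They are unique up to a scalar (Knopp & Sinkhorn, 1968). The identity $1/\theta=\int p\psi\,dw$ and its analogue for $\psi$ show that they are Lipschitz. For quantile bins, $\theta=\psi=1$.

Call $b\in L^2[0,1]$ a *bridge* if $\mathbb E[Z-b(W)\mid X]=0$. Define

$$\Lambda=\inf_{b\text{ bridge}}\mathbb E\big[\theta(X)\{Z-b(W)\}^2\big],\qquad V=\mathbb E\big[\theta(X)\operatorname{Var}(Z|X)\big],\qquad R=\Lambda/V.$$

If there is no bridge, then $\Lambda=R=\infty$. Positivity of the $p_l$ gives $R>0$.

To see where $\Lambda$ comes from, merge the proxy bins into $J$ consecutive *blocks*, each containing between $M$ and $2M$ bins, where $M=\lceil I^{\delta/(5s)}\rceil$. Let $\mathcal S$ be the space of functions that are constant on blocks. Put $m=n/I$ and $\theta_i=\theta(i/I)$. For a function $f$ of $(\tilde Y,W)$, define $v[f]\in\mathbb R^I$ by

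$$v[f]_i=\sqrt{\theta_i/m}\sum_{j:X_j\in A_i}f(\tilde Y_j,W_j).$$

**Proposition 4.3** (Sampling noise as a penalty). *Uniformly over $\beta\in\mathcal S$,*

$$\frac{\|v[Z-\beta]\|^2}{I}=(1+o_p(1))\Big\{\mathbb E\big[\theta(X)(Z-\beta(W))^2\big]+n\sum_i\theta_i\big(\mathbb E[(Z-\beta(W))1_{A_i}(X)]\big)^2\Big\}.\tag{2}$$

*With probability tending to one, $v$ is injective on $\mathcal S$. Moreover,*

$$\varphi_0:=\frac1{I-J}\min_{\beta\in\mathcal S}\|v[Z-\beta]\|^2\to_p\Lambda .$$

The second term in (2) is the lack of fit. Its weight diverges, so it enforces the bridge equation. The first term remains in the limit.

### 4.2 CONTROLLING THE EFFECT OF THE FINE BINS

Passing from blocks to bins adds $K-J$ regressors, which are contrasts within blocks. They reduce the dimension of the residual space from nearly $I$ to $r$. The next theorem shows that they act like a uniformly random projection.

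**Theorem 4.4** (Isotropy of the kernel). *Fix $r\ge1$, $c\in(0,1)$, and a positive Lipschitz function $\rho$ on $[0,1]^2$ that integrates to one in each variable. Put $\epsilon=I^{-c}$. At time zero we know an orthogonal projection $\Pi_0$ on $\mathbb R^I$ of nonrandom rank $d_0\ge(1-\epsilon)I$, and a vector $z$ with $\Pi_0z\ne0$. Fix a list of $d_0-r$ labels in $[0,1]$ whose empirical distribution function is within $\epsilon$ of the uniform one.*

*At each step, draw an unused label $w$ uniformly at random and then reveal a vector $\xi\in\mathbb R^I$. Suppose that with probability tending to one, at every step and for every unused label, the law of $\xi$ given the past and the label satisfies:*

1. *$\|\mathbb E\xi\|\le\epsilon$;*
2. *$|\operatorname{Var}\xi_i-\rho(i/I,w)|\le\epsilon$ for all $i$;*
3. *the coordinates are independent, and each $\xi_i-\mathbb E\xi_i$ is a sum of independent centered variables bounded by $\epsilon$.*

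*Let $\Pi$ project onto the vectors in the range of $\Pi_0$ that are orthogonal to all the revealed vectors. Then $\Pi$ has rank $r$ with probability tending to one, and*

$$\frac{\|\Pi z\|^2}{\|\Pi_0z\|^2/d_0}\to_d\chi^2_r,\qquad \Big\|\Pi D\Pi-\frac{\operatorname{tr}D}{I}\,\Pi\Big\|\to_p0$$

*for every sequence of nonrandom diagonal matrices $D$ with bounded entries.*

The individual vectors are not isotropic, but their covariances average to approximately the identity. The proof shows that each projection also contracts the remaining anisotropy, so errors do not accumulate.

### 4.3 THE LIMIT LAW AND ITS CONSEQUENCES

**Theorem 4.5** (Limit law). *Under Asms. 4.1 and 4.2,*

$$T_y\to_d R\,\chi^2_r,$$

*where $R=\infty$ means $T_y\to_p\infty$. The rejection probability tends to $pr(\chi^2_r>c_\alpha/R)$.*

Thus the test is consistent exactly against the alternatives that have no bridge. Against any other alternative its limiting power is below one, and exceeds $\alpha$ exactly when $R>1$. Under the null hypothesis, $R$ has a causal interpretation.

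**Corollary 4.6** (Validity). *Suppose that $\mathbb H_0$ holds and $W\perp\!\!\!\perp(X,Y)\mid U$. Let $g(U)=pr(y|U)$, and suppose that some $b\in L^2$ satisfies $\mathbb E[b(W)|U]=g(U)$. Define*

$$\mathrm{Noise}=\mathbb E\big[\theta(X)\operatorname{Var}(b(W)|U)\big],\qquad \mathrm{Signal}=\mathbb E\big[\theta(X)\operatorname{Var}(g(U)|X)\big].$$

*Then*

$$R\le1+\frac{\mathrm{Noise}-\mathrm{Signal}}{V}.$$

*Equality holds under completeness, that is, if $f\in L^2$ and $\mathbb E[f(W)|X]=0$ imply $f=0$. In that case the limiting size is at most $\alpha$ if and only if $\mathrm{Noise}\le\mathrm{Signal}$, and the limit is $\chi_r^2$ if and only if the two are equal.*

*Proof.* The variables $X,Z,W$ are mutually independent given $U$. Hence $b$ is a bridge, and

$$\mathbb E[\theta(Z-b)^2]=\mathbb E[\theta\operatorname{Var}(Z|U)]+\mathrm{Noise},\qquad V=\mathbb E[\theta\operatorname{Var}(Z|U)]+\mathrm{Signal}.$$

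Under completeness, $b$ is the only bridge. ∎

The result covers both confounders and mediators. We next aggregate the outcome levels. Let $\mathbf Z$ be the vector of indicators of $L-1$ levels. Let $T$ be the analogue of (1) for $\mathbf Z$, weighted by the inverse empirical multinomial covariances.

**Corollary 4.7** (All levels). *If some level has no bridge, then $T\to_p\infty$. Otherwise, the values of $\Lambda$ and $V$ for the response $a^\top\mathbf Z$ are quadratic forms $a^\top\boldsymbol\Lambda a$ and $a^\top\mathbf Va$, and*

$$T\to_d\sum_{l=1}^{L-1}R_l\,\chi^2_{r,l}.$$

*Here the $R_l$ are the eigenvalues of $\mathbf V^{-1}\boldsymbol\Lambda$, and the $\chi^2_{r,l}$ are independent $\chi_r^2$ variables.*

It is tempting to remove $R$ by estimating the residual variance. Let $\hat\beta$ minimize $\sum_in_i(\hat q_i-\sum_k\beta_k\hat Q_{ki})^2$, and view it as a step function. Sargan's statistic $T^{\rm S}$ is this minimum divided by $n^{-1}\sum_j\{Z_j-\hat\beta(W_j)\}^2$.

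**Theorem 4.8** (Studentization removes all power). *Under Asms. 4.1 and 4.2, $T^{\rm S}\to_p0$, even when no bridge exists.*

A better procedure uses far fewer bins for the proxy than for the treatment.

**Corollary 4.9** (Consistent estimation). *With quantile bins,*

$$\hat R=\frac{(I-J)^{-1}\min_{\beta\in\mathcal S}\sum_in_i(\hat q_i-\sum_k\beta_k\hat Q_{ki})^2}{\sum_i(n_i/n)\,\hat q_i(1-\hat q_i)}\to_pR.$$

*Remark 4.10.* In Cor. 4.6 we have $\mathrm{Signal}\le V$. So a bound $\mathrm{Noise}<\kappa\,\mathrm{Signal}$ with $\kappa\ge1$ implies $R<\kappa$. The test that rejects when $\hat R>\kappa$ has vanishing type-I error at every such null, and power tending to one whenever $R>\kappa$. This includes alternatives for which the integral equation is solvable.

## 5 EXAMPLES

The values in this section are limits computed from Thm. 4.5. They are not simulations.

### 5.1 ADDITIVE NOISE ON THE CIRCLE

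Let $U$ be uniform on $[0,1)$. Let $X=U+N_X$ and $W=U+N_W$ modulo one, with independent centered Gaussian noises. Put $a_X=\mathbb E\cos2\pi N_X$ and $a_W=\mathbb E\cos2\pi N_W$. Take $L=2$ and

$$pr(y|u,x)=\tfrac12+\gamma_U\cos2\pi u+\gamma_X\cos2\pi x,\qquad|\gamma_U|+|\gamma_X|<\tfrac12.$$

The marginals are uniform, so $\theta=1$. Gaussian Fourier coefficients do not vanish, so the bridge is unique. It equals $\frac12+k\cos2\pi w$, where $k=(\gamma_Ua_X+\gamma_X)/(a_Xa_W)$. Therefore

$$R=\frac{1-4ka_W(\gamma_U+\gamma_Xa_X)+2k^2}{1-2(\gamma_Ua_X+\gamma_X)^2}.$$

For $r=2$, the limiting rejection probability is $\alpha^{1/R}$.

Table 1: The models of Example 1.1, with $a_X=0.5$ and $\alpha=0.05$.

| Edge | $\gamma_U$ | $\gamma_X$ | $a_W$ | $R$ | Rejection probability |
|---|---|---|---|---|---|
| absent | 0.4 | 0 | 0.95 | 0.78 | 0.02 |
| present | 0.1 | 0.35 | 0.95 | 2.26 | 0.27 |
| absent | 0.4 | 0 | 0.40 | 2.57 | 0.31 |

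Now remove the edge and let $g(u)=pr(y|u)$ be a triangle wave with values in $(0,1)$. A bridge would have Fourier coefficients $\hat g_j/a_W^{j^2}$, which are not square summable. This Lipschitz null is therefore rejected with probability tending to one.

### 5.2 A MODEL SATISFYING THE RANK CONDITIONS

Let $U$ be uniform on $[0,1]$, and let $X,W,Y$ be independent given $U$. Take $p(x|u)\propto e^{xu}$ and $p(w|u)\propto e^{twu}$ on $[0,1]$, with $t>0$ small. These kernels are complete and strictly totally positive. By the composition formula (Karlin, 1968), the transition matrices for interval bins have full rank, as Anonymous requires.

Let $L=2$, $b(w)=\frac14+6(w-\frac12)/t$ and $g(u)=\mathbb E[b(W)|u]$. As $t\to0$, we have $g(u)\to\frac14+\frac u2$, and $\max\theta/\min\theta$ stays bounded. Meanwhile $\operatorname{Var}(b(W)|U)\asymp t^{-2}$. By Cor. 4.6, the limiting size can be made arbitrarily close to one.

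## 6 CONCLUSION

Under joint refinement, the discretized proxy test measures the least residual variance of a bridge, multiplied by chi-square noise. Its level depends on the quality of the proxy, and smoothness and completeness do not guarantee it. With a stated bound on proxy noise, a coarser regression gives a consistent test of the implied variance inequality.

**Limitation and future work.** The limits are pointwise in the distribution. We assume positive densities on a bounded domain and nonrandom bins. The proofs do not cover empirical quantile bins, or the logarithmic bin numbers suggested by Liu et al. (2024).

---

# APPENDIX

Put $\lambda=n/(IK)\ge I^\delta$, $\omega=M/K$, and $\mathcal Kf(x)=\int p(x,w)f(w)\,dw$. Let $N^l_{iE}$ count the observations with $X\in A_i$, $W\in E$ and $\tilde Y=l$. The cell counts $N^l_{iC_k}$ have means of order $\lambda$.

Let $\Omega_n$ be the event that every cell count is within $\sqrt\lambda\log I$ of its mean. By Bernstein's inequality, $pr(\Omega_n^c)$ decays faster than any power of $I$. The same holds for a Poisson sample size with mean $n$. On $\Omega_n$, uniformly in $i$,

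$$n_i/m=p_X(i/I)+o(1),\qquad\hat q_i=pr(y|X=i/I)+o(1),\tag{3}$$

where $p_X$ is the density of $X$.

## A THE REGRESSION ON BLOCKS

**Lemma A.1.** *There is a constant $C_0$ with the following property. Let $H$ be an interval made of whole blocks, with $|H|\ge C_0\omega$. Let $P_H$ project $L^2(H)$ onto the polynomials of degree below $s$. For every $f\in L^2(H)$, there is $\beta\in\mathcal S$ supported on $H$ such that $P_H(f-\beta)=0$ and $\|\beta\|_2\le2\|P_Hf\|_2$.*

*Proof.* Write $\bar\pi$ for the block average of such a polynomial $\pi$. Poincaré's inequality and scaling give

$$\|\pi-\bar\pi\|_2\le C\omega\|\pi'\|_2\le C\omega|H|^{-1}\|\pi\|_2.$$

Thus $\|\bar\pi\|_2\ge\|\pi\|_2/2$ if $C_0$ is large. We can therefore choose $\pi_0$ with $\langle\bar\pi_0,\bar\pi\rangle=\langle f,\pi\rangle$ for all $\pi$. Then $\beta=\bar\pi_0$ has the required moments, and $\|\beta\|_2^2=\langle f,\pi_0\rangle\le2\|P_Hf\|_2\|\beta\|_2$. ∎

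### A.1 PROOF OF PROP. 4.3 AND COR. 4.9

*Concentration.* Give $\mathcal H=\operatorname{span}(Z,\mathcal S)$ the norm $\|f\|_\theta^2=\sum_i\theta_i\mathbb E[f^21_{A_i}(X)]$. First let the sample size be Poisson, so that the cell counts are independent. Write $v[f]=\mu[f]+G[f]$ with $\mu[f]=\mathbb Ev[f]$. Then $\mathbb E\|G[f]\|^2=I\|f\|_\theta^2$.

The coordinates of $G[f]$ are independent. Each is a linear combination of standardized cell counts. Its squared coefficients sum to at most $C\|f\|_\theta^2$, because the $p_l$ are bounded above and below.

Truncate the centered counts at the level defining $\Omega_n$. This changes their standardized means and variances by less than any power of $1/I$. For $\|f\|_\theta=1$, the coordinates of $G[f]$ are now sub-Gaussian with parameter $C\log I$. For a fixed unit vector $a$ and fixed $\eta\in(0,1)$, the Bernstein and Hoeffding inequalities give

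$$pr\Big(\big|\|G[f]\|^2-I\big|>\eta I\ \text{ or }\ |a^\top G[f]|>\eta\sqrt I\Big)\le C\exp\Big(-\frac{\eta^2I}{C\log^4I}\Big).$$

The unit spheres of $\mathcal H$ and of $\mu[\mathcal H]$ have $1/4$-nets with at most $9^{J+1}$ points each. Since $J\log^4I=o(I)$, a union bound gives, for all $f\in\mathcal H$,

$$\big|\|G[f]\|^2-I\|f\|_\theta^2\big|\le2\eta I\|f\|_\theta^2,\qquad|\mu[f]^\top G[f]|\le2\eta\sqrt I\,\|f\|_\theta\|\mu[f]\|.$$

The failure probability decays faster than any power of $I$. It still vanishes after conditioning on the sample size being $n$, an event of probability at least $1/(C\sqrt n)$. Hence, uniformly on $\mathcal H$,

$$\|v[f]\|^2=(1+o_p(1))\big(I\|f\|_\theta^2+\|\mu[f]\|^2\big).$$

This proves injectivity and, by continuity of $\theta$, formula (2).

*Lower limit.* Put $\bar p_y(x)=\int p_y(x,w)\,dw$, so that the bridge equation reads $\mathcal Kb=\bar p_y$. Let $\mathsf A_I$ denote averaging over the bins of $X$. The second term in braces in (2) is of order $m\|\mathsf A_I(\bar p_y-\mathcal K\beta)\|_2^2$.

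Suppose that the minimum of the expression in braces stays bounded along a subsequence. The minimizers are then bounded in $L^2$, so a further subsequence converges weakly to some $b$. Since $m\to\infty$, $\mathcal K$ is compact, and $\mathsf A_I$ tends strongly to the identity, $b$ is a bridge. By weak lower semicontinuity, the lower limit of the minima is at least $\Lambda$. This also covers $\Lambda=\infty$.

*Upper limit.* Let $b$ be a bridge and $\bar b$ its block average. Cut $[0,1]$ into intervals of whole blocks, with lengths between $C_0\omega$ and $C\omega$. Apply Lem. A.1 to $b-\bar b$ on each interval, and add the resulting functions to $\bar b$.

The sum $\beta\in\mathcal S$ satisfies $\|\beta-b\|_2\le3\|b-\bar b\|_2\to0$. On each interval, $b-\beta$ is orthogonal to the polynomials of degree below $s$. Taylor's theorem therefore gives $\|\mathcal K(b-\beta)\|_\infty\le C\omega^s$. Finally, $m\omega^{2s}\le CI^{1-s-\delta}M^{2s}\to0$. So the upper limit of the minima is at most $\Lambda$. Since $J/I\to0$, the proposition follows.

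For quantile bins, $\theta=p_X=1$. Cor. 4.9 then follows from the proposition and (3). ∎

## B ISOTROPY OF THE KERNEL

### B.1 PROOF OF THM. 4.4

We may assume that conditions 1–3 always hold. Indeed, from their first failure onward, we can substitute vectors that satisfy them.

At a given step, let $\Pi$ be the current projection and $d$ its rank. The next projection is $\Pi'=\Pi-uu^\top$, where $u=\Pi\xi/\|\Pi\xi\|$. If $\Pi\xi=0$, take any unit vector $u$ in the range of $\Pi$. We show below that this case can be ignored.

Put $S_w=\operatorname{diag}(\rho(i/I,w))$. Add one index $\star$ with $S_\star=D$. Let $\nu$ be Lebesgue measure on $[0,1]$ plus a unit mass at $\star$. Define

$$\tau_w=\frac{\operatorname{tr}(\Pi S_w)}d,\qquad\mathring S_w=\Pi S_w\Pi-\tau_w\Pi,$$

$$\mathcal G=\frac1d\int\|\mathring S_w\|_F^2\,d\nu,\qquad\mathcal E^2=\int\Big(\tau_w-\frac{\operatorname{tr}S_w}I\Big)^2d\nu.$$

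Initially, $\mathcal G\le C$ and $\mathcal E\le C\epsilon$.

**Step 1: One vector.** Condition on the past and on the label $w$. Put $\sigma=\operatorname{tr}(\Pi S_w)\asymp d$ and $\eta=\epsilon+d^{-1/2}$.

The coordinates of $\xi-\mathbb E\xi$ have bounded moments of every order. For such independent centered coordinates, the quadratic form with matrix $\Gamma$ deviates from its mean by at most $C_k\|\Gamma\|_F$ in $L^k$ (Bai & Silverstein, 2010, Lem. B.26). By condition 1, the same bound holds for $\xi^\top\Gamma\xi$. Conditions 1 and 2 also give

$$|\mathbb E\,\xi^\top\Gamma\xi-\operatorname{tr}(\Gamma S_w)|\le2\epsilon\|\Gamma\|_*.$$

Let $\Delta=\|\Pi\xi\|^2/\sigma-1$. Taking $\Gamma=\Pi$, we get $\|\Delta\|_{L^4}\le C\eta$ and, with $k=8$, $pr(\Delta<-1/2)\le Cd^{-4}$.

The Berry–Esseen theorem in one direction of the range of $\Pi$ gives $pr(\Pi\xi=0)\le C\epsilon$. Since $\sum_d\min(d^{-4},\epsilon)\to0$, the probability that $\Pi\xi=0$ at any step vanishes. This proves the rank assertion.

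Now let $\Gamma=\Pi\Gamma\Pi$ be symmetric. We have $|u^\top\Gamma u|\le2|\xi^\top\Gamma\xi|/\sigma+\|\Gamma\|_*1\{\Delta<-1/2\}$. Therefore

$$\|u^\top\Gamma u\|_{L^4}\le C\|\Gamma\|_*/d.\tag{4}$$

Next use the identity $u^\top\Gamma u=\xi^\top\Gamma\xi/\sigma-(u^\top\Gamma u)\Delta$. With Hölder's inequality and $\|\Gamma\|_*\le\sqrt d\|\Gamma\|_F$, it yields

$$\Big|\mathbb E\,u^\top\Gamma u-\frac{\operatorname{tr}(\Gamma S_w)}\sigma\Big|\le\frac{C\eta\|\Gamma\|_*}d,\qquad\Big\|u^\top\Gamma u-\frac{\operatorname{tr}(\Gamma S_w)}\sigma\Big\|_{L^2}\le\frac{C\eta\|\Gamma\|_F}{\sqrt d}.\tag{5}$$

**Step 2: Averaging over the label.** The $j=d-r$ unused labels form a sample without replacement from the list. Apply the inequality of Hoeffding (1963) at the points $0,1/j,\dots,1$. It shows that their distribution function is within $\epsilon+(A+1)j^{-1/3}$ of the uniform one, except with probability $2(j+1)e^{-2A^2j^{1/3}}$.

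Fix $\gamma>0$, and choose $A$ so that these probabilities sum to less than $\gamma$. We call the resulting bound the *label bound*. From now on, constants may depend on $\gamma$.

The function $w\mapsto\rho(i/I,w)/\tau_w$ is uniformly Lipschitz on $[0,1]$. Both marginals of $\rho$ equal one, so its integral is $1+O(\mathcal E+1/I)$. Write $\mathbb E'$ for expectation given the past alone. While the label bound holds, averaging (5) gives

$$\Big|\mathbb E'u^\top\Gamma u-\frac{\operatorname{tr}\Gamma}d\Big|\le\frac{Ce\|\Gamma\|_*}d,\qquad e:=\epsilon+d^{-1/3}+\mathcal E.\tag{6}$$

**Step 3: Contraction.** Let $\Gamma=\mathring S_{w'}$ for any index $w'$, and put $F=\|\Gamma\|_F^2$. The updated matrix is the trace-free part of $\Pi'\Gamma\Pi'$. Its squared norm therefore satisfies

$$F'\le F-u^\top\Gamma^2u-\big\{u^\top\Gamma^2u-(u^\top\Gamma u)^2\big\}.$$

By (6), $\mathbb E'u^\top\Gamma^2u\ge(1-Ce)F/d$.

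For the term in braces, condition on the label $w$. Put $\bar\gamma=\operatorname{tr}(\Gamma S_w)/\sigma$, so that $|\bar\gamma|\le C\sqrt{F/d}$. By (5), the expectation of this term is at least

$$\frac{\operatorname{tr}\{(\Gamma-\bar\gamma\Pi)^2S_w\}}\sigma-C\eta\frac Fd\ \ge\ (2a-C\eta)\frac Fd,\qquad 2a:=\frac{\min\rho}{\max\rho}\in(0,1].$$

Here we used $\|\Gamma-\bar\gamma\Pi\|_F^2\ge F$, which holds because $\operatorname{tr}\Gamma=0$. Integrating over $w'$ and dividing by $d-1$, we obtain

$$\mathbb E'\mathcal G'\le\Big(1-\frac{2a-Ce}{d-1}\Big)\mathcal G.$$

Put $c'=\frac12\min(c,a/2)$. Stop when either the label bound or the bound $\mathcal E\le I^{-c'}$ first fails. Before that time, $Ce\le a+Cd^{-1/3}$ for large $I$. Hence $\mathcal G$, divided by

$$\prod_{k=d+1}^{d_0}\exp\Big(-\frac{a-Ck^{-1/3}}{k-1}\Big)\asymp(d/I)^a,$$

is a nonnegative supermartingale up to the stop. By the maximal inequality, except with probability $\gamma$,

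$$\mathcal G\le C(d/I)^a\tag{7}$$

at all times up to and including the stop.

**Step 4: Stability of the traces.** Stop also when (7) first fails. The exact update of the traces is

$$\tau'_w-\tau_w=-\frac{u^\top\mathring S_wu}{d-1}.$$

View this increment as an element of $L^2(\nu)$. Before the stop, (6) and (7) bound the norm of its conditional mean by $Ce(d/I)^{a/2}/d$. Likewise, (4) and (7) bound its conditional second moment by $C(d/I)^a/d^2$.

The second moments sum to $O(I^{-a})$. By Doob's inequality, the martingale part is uniformly $O_p(I^{-a/2})$. For the means, we use

$$\sum_{d\le I}(d/I)^{a/2}d^{-1}\le C,\qquad\sum_{d\le I}(d/I)^{a/2}d^{-4/3}\le CI^{-a/2}.$$

The discrete Gronwall inequality now gives $\max\mathcal E=O_p(\epsilon+I^{-a/2})=o_p(I^{-c'})$, up to and including the stop. So with probability at least $1-2\gamma-o(1)$, none of the three bounds ever fails.

**Step 5: The length of $z$.** Put $\varphi=\|\Pi z\|^2/d$. Let $\hat z$ be the direction of $\Pi z$, or any unit vector in the range if $\Pi z=0$. Then

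$$\varphi'=(1+\zeta)\varphi,\qquad\zeta=\frac{1-d(u^\top\hat z)^2}{d-1}.$$

Apply (6) and (4) with $\Gamma=\hat z\hat z^\top$. Before the stop, they give $|\mathbb E'\zeta|\le Ce/d$ and $\mathbb E'\zeta^2\le C/d^2$.

Fix $d_*>r$, and sum over the steps with $d>d_*$ before the stop. Both $|\sum\zeta|$ and $\sum\zeta^2$ have expectation at most $C(I^{-c'}\log I+d_*^{-1/3})$. Since $\gamma$ is arbitrary, the ratio of $\varphi$ at rank $d_*$ to its initial value tends to one in probability, as $I\to\infty$ and then $d_*\to\infty$.

**Step 6: The last vectors.** Let the columns of $O$ be an orthonormal basis of the range at rank $d_*$. At this rank, $\mathcal G$ and $\mathcal E$ tend to zero in probability. Since $S_w$ is Lipschitz in $w$, it follows that

$$\sup_{w\in[0,1]}\|O^\top S_wO-\mathrm{Id}\|\to_p0,\qquad\|O^\top DO-(\operatorname{tr}D/I)\,\mathrm{Id}\|\to_p0.$$

The second limit passes to every subspace of the range, which proves the assertion about $D$.

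By the first limit and Lindeberg's theorem, each remaining $O^\top\xi$ is asymptotically standard Gaussian given its past. Jointly, these $d_*-r$ vectors converge to independent standard Gaussians that are independent of the past at rank $d_*$. Their orthogonal complement thus converges to a uniform $r$-dimensional subspace of $\mathbb R^{d_*}$.

The fraction of squared length that this subspace retains has the law $\mathrm{Beta}(r/2,(d_*-r)/2)$. Multiplied by $d_*$, it converges to $\chi^2_r$ as $d_*\to\infty$. Together with Step 5, this completes the proof. ∎

## C THE LIMIT LAW

### C.1 PROOF OF THM. 4.5

At time zero, reveal all block counts $N^l_{iB}$. They determine $z=v[Z]$, the $n_i$, the $\hat q_i$, and the projection $\Pi_0$ onto $v[\mathcal S]^\perp$. By Prop. 4.3, with probability tending to one, $\Pi_0$ has rank $d_0=I-J$ and $\|\Pi_0z\|^2/d_0=\varphi_0>0$. We now construct the vectors of Thm. 4.4.

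*Contrasts.* Give a block $B$ with $j$ bins $j-1$ copies of a label $w_B\in B$. The labels are drawn independently of the data. On successive draws of $w_B$, let $\ell=j,j-1,\dots,2$. Let $E$ be the union of the last $\ell$ bins of $B$, and let $C_k$ be the first of them. Reveal $N^l_{iC_k}$ for all $i,l$, and put

$$f=1_{C_k}-1_E/\ell.$$

Given the past, these counts are independent binomials with known sizes $N^l_{iE}$. By Asm. 4.1, their success probabilities are $\pi_{il}=(1+O(\omega))/\ell$.

Put $h=M^2/\sqrt I$. Choose an interval $H\supset B$ of whole blocks, with length of order $h$. Take $\beta\in\mathcal S$ from Lem. A.1 for $f$ and $H$, and define

$$\xi=\Big(\frac{K\psi(w_B)}{1-1/\ell}\Big)^{1/2}v[f-\beta].\tag{8}$$

The $K-J$ functions $f-\beta$, together with $\mathcal S$, span all functions that are constant on the bins of $W$.

*Conditions 2 and 3.* Given the past, $\xi_i-\mathbb E\xi_i$ is a sum of independent centered Bernoulli variables multiplied by $O(\lambda^{-1/2})$. Different coordinates are independent. On $\Omega_n$,

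$$\operatorname{Var}\xi_i=\frac{\theta_i\psi(w_B)}{\lambda(1-1/\ell)}\sum_lN^l_{iE}\pi_{il}(1-\pi_{il})=\rho(i/I,w_B)+O\big(\omega+\lambda^{-1/2}\log I\big).$$

*Condition 1.* The function $f$ has integral zero, $L^1$ norm at most $2/K$, and support of diameter at most $2\omega$. Polynomials $\pi$ of degree below $s$ satisfy $\|\pi'\|_\infty\le Ch^{-3/2}\|\pi\|_2$ on $H$. Hence

$$\|P_Hf\|_2\le\frac{C\omega}{Kh^{3/2}},\qquad\|\beta\|_1\le\frac{C\omega}{Kh}.$$

Subtract from $p(x,\cdot)$ its Taylor polynomial of degree $s-1$ on $H$. The remainder has size $O(h^s)$ and Lipschitz constant $O(h^{s-1})$. Use the first bound against $\beta$ and the second against $f$. This gives

$$\|\mathcal K(f-\beta)\|_\infty\le C\omega h^{s-1}/K.$$

Up to a factor $O(\lambda^{-1/2})$, the conditional mean of $\xi_i$ is

$$\sum_lN^l_{iE}(\pi_{il}-1/\ell)-\sum_{B',l}\beta(B')N^l_{iB'}.$$

Evaluated at the expected counts, this is $n\int_{A_i}\mathcal K(f-\beta)=O(\lambda\omega h^{s-1})$. Also, $\sum_{B'}|\beta(B')|\le C/(Kh)$. So on $\Omega_n$, the deviations of the counts contribute at most $C\sqrt\lambda\,(\omega+\omega/h)\log I$. Therefore

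$$\|\mathbb E\xi\|^2\le CI\omega^2\big(\lambda h^{2s-2}+h^{-2}\log^2I\big)\le C\big(M^{4s-2}I^{-\delta}+M^{-2}\log^2I\big)\le CM^{-2}\log^2I.$$

Finally, $J/I\le1/M$, and the distribution function of the labels is within $O(1/M)$ of the uniform one. All hypotheses of Thm. 4.4 thus hold with $c=\delta/(10s)$.

*The statistic.* Let $\hat D=\operatorname{diag}\{\theta_in_i\hat q_i(1-\hat q_i)/m\}$. Let the columns of $O$ be an orthonormal basis of the range of the final projection $\Pi$. Minimizing over step functions $\beta$ on the $K$ bins, we can write (1) as

$$T_y=\min_\beta\,(z-v[\beta])^\top\hat D^{-1}(z-v[\beta])=z^\top O(O^\top\hat DO)^{-1}O^\top z.\tag{9}$$

By (3), $\|\hat D-D\|\to_p0$, where $D_{ii}=\theta_i\,p_X(i/I)\operatorname{Var}(Z|X=i/I)$. Moreover, $\operatorname{tr}D/I\to V$. Thm. 4.4 now gives

$$T_y=(1+o_p(1))\frac{\|\Pi z\|^2}V,\qquad\frac{\|\Pi z\|^2}{\varphi_0}\to_d\chi_r^2.$$

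Since $\varphi_0\to_p\Lambda$, the theorem follows. ∎

### C.2 PROOF OF COR. 4.7

The Cauchy–Schwarz inequality gives $T\ge T_y$ for every level $y$. This proves the first claim.

Otherwise, let $\mathbf z$ be the matrix with columns $v[\mathbf Z_l]$. The proof of Prop. 4.3 applies unchanged to each $a^\top\mathbf Z$ with $a\ne0$. By polarization, $\mathbf z^\top\Pi_0\mathbf z/d_0$ converges to a positive definite matrix $\boldsymbol\Lambda$ with the stated quadratic form.

Step 5 of App. B, applied to the columns and to their pairwise sums, preserves this Gram matrix. Step 6 then shows that $\mathbf z^\top\Pi\mathbf z$ converges to the Wishart law with $r$ degrees of freedom and scale $\boldsymbol\Lambda$.

In the vector version of (9), the weight consists of $(L-1)^2$ diagonal blocks. Applying Thm. 4.4 to each block gives $T=\operatorname{tr}(\mathbf V^{-1}\mathbf z^\top\Pi\mathbf z)+o_p(1)$. Diagonalization completes the proof. ∎

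### C.3 PROOF OF THM. 4.8

Use (9) with $\hat D=\operatorname{diag}(\theta_in_i/m)$. This matrix is known at time zero, and its entries are bounded above and below on $\Omega_n$. So the numerator of $T^{\rm S}$ is $O_p(\varphi_0)$.

Now let $O$ be an orthonormal basis at rank $r+1$, and let $\xi$ be the last vector revealed. Put $g=O^\top\xi$ and $\Sigma=(O^\top\hat DO)^{-1}$. After partialling out the other regressors, the fitted coefficient of $\xi$ is

$$\frac{g^\top\Sigma\,O^\top z}{g^\top\Sigma g}.$$

By Steps 5 and 6 of App. B, $\|O^\top z\|^2/\varphi_0\to_d\chi^2_{r+1}$, and $g$ is asymptotically standard Gaussian given the past. The matrix $\Sigma$ has bounded condition number. Hence the coefficient exceeds $\sqrt{\varphi_0}/\log I$ in absolute value, with probability tending to one.

Among our basis functions, only the last contrast distinguishes the last two bins of its block. By (8), with probability tending to one, $\hat\beta$ jumps by at least $\sqrt{K\varphi_0}/(C\log I)$ between these two bins.

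The block drawn last is independent of the data, and each block has probability at least $1/(4J)$ of being drawn last. The fit $\hat\beta$ does not depend on the order of the draws. It follows that, with probability tending to one, at least $J/2$ blocks contain such a jump.

The jump size diverges because $\varphi_0\to_p\Lambda>0$. Also $0\le Z\le1$, and on $\Omega_n$ each proxy bin contains at least $n/(CK)$ observations. So the denominator of $T^{\rm S}$ is at least $J\varphi_0/(C\log^2I)$. We conclude that $T^{\rm S}=O_p(\log^2I/J)\to_p0$. ∎
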